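# On Solving Large-Scale Finite Minimax Problems with Optimal Run-Time Complexity

Claude

*Autonomous unpublished manuscript*

This paper determines the run-time complexity of minimizing the maximum of $q$ smooth, strongly convex functions of a fixed number of variables. For a tolerance $t$, Pee and Royset bounded the work of a smoothing algorithm by $O(q\log q\cdot t^{-1}\log(1/t))$, and linearization methods attain $O(q\log(1/t))$. Under the assumptions of Pee and Royset, we give a deterministic algorithm whose total work, evaluations and arithmetic included, is $O(q+\log(1/t))$. This also improves on the expected work of Clarkson's random sampling scheme. A matching lower bound shows that no algorithm, deterministic or randomized, has a better dependence on $q$ and $t$.

**Key Words.** Finite minimax, run-time complexity, rate of convergence, deterministic sampling, lower bound.

## 1 Introduction

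We consider the finite minimax problem

$$(P)\qquad \min_{x\in\mathbb R^d}\psi(x),\qquad \psi(x)\triangleq\max_{j\in Q}f^j(x),\qquad Q\triangleq\{1,\dots,q\},$$

where the functions $f^j$ are smooth, strongly convex, and accessible only through their values and gradients. Fine discretizations of semi-infinite problems lead to instances with few variables and very many functions. We therefore fix $d$ and ask how the work needed to come within $t$ of the optimal value grows with $q$ and $1/t$.

Pee and Royset [1, Theorem 3.1] studied this question for exponential smoothing and obtained the bound $O(q\log q\cdot t^{-1}\log(1/t))$. Accelerating the smoothed problem [2, 3] gives $qt^{-1/2}$ up to logarithms. Linearization methods ([4, Section 2.4], [5, Section 2.3]) need only $O(\log(1/t))$ iterations, each of which evaluates all functions and solves a quadratic program (QP). In fixed dimension the QP takes linear time [6], so the total is $O(q\log(1/t))$. Cutting-plane methods give the same order. To our knowledge, this is the best earlier deterministic bound.

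Randomization helps. Clarkson's scheme [7], extended to convex programs by Adler and Shamir [8], uses an expected $O(q)$ constraint checks and $O(\log q)$ subproblems of constant size. If the effect of inexact subproblem solutions is disregarded, this amounts to expected work $O(q+\log q\log(1/t))$ for (P). Chazelle and Matoušek [9] derandomized the scheme. Their algorithm must enumerate the subsets of constraints that can be violated together, which evaluations of arbitrary smooth functions do not allow.

Other recent work addresses different regimes. The randomized methods of Carmon et al. [10, 11] have evaluation bounds that are independent of $d$, but in which $q$ is multiplied by a power of $1/t$. The method in [12] saves evaluations when many functions are nearly active, and has polynomial dependence on $1/t$. The closest additive bound that we know of is due to Gao et al. [13]: finding the largest of $n$ numbers from a finite universe $U$ takes $\Theta(n+\log|U|)$ unary tests.

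This paper shows that the complexity of (P) is

$$\Theta\big(q+\log(1/t)\big)$$

in every fixed dimension, and that a deterministic algorithm attains it. The algorithm works in cycles. A cycle costs $O(q)$, as does one iteration of a linearization method, but it reduces an error bound by a factor that is exponential in $q$. No nondegeneracy condition is imposed on the solution. The constant in our upper bound is very large, at least exponential in $d$, so we make no claim about numerical performance.

The algorithm does not use smoothing, and it builds on three known ideas:

- We maintain a quadratic minorant of $\psi$ by averaging, as in [14, 15].
- We combine expander graphs with geometric partitions, as Fox et al. [16] do, to obtain small samples most of which represent an unknown point configuration.
- We find the important functions by multiplicative reweighting [7, 17] in nested working sets, which resemble those of Clarkson's recursive algorithm.

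In our analysis, the unknown configuration consists of the values and gradients at the solution. An unrepresentative sample cannot damage the minorant, so progress accumulates from sample to sample and no subproblem is ever solved from scratch.

Section 2 collects the assumptions and tools. Section 3 states and analyzes the algorithm. Section 4 proves the lower bound.

## 2 Quadratic Models and Sampling

We adopt Assumptions 3.1–3.3 of [1], with $d$ fixed.

**Assumption 2.1.** *The functions $f^j$, $j\in\mathbb N$, are twice continuously differentiable, and all eigenvalues of their Hessians are at least $m>0$.* □

**Assumption 2.2.** *For each bounded $S\subset\mathbb R^d$, a finite constant $K(S)$ bounds $|f^j|$, $\|\nabla f^j\|$, and $\|\nabla^2f^j\|$ on $S$ for all $j$.* □

**Assumption 2.3.** *The work to evaluate $f^j(x)$ and $\nabla f^j(x)$ is bounded independently of $j$ and $x$.* □

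We charge one unit of work for each evaluation, exact arithmetic operation, comparison, and memory access. We write $x^*$ and $\psi^*$ for the optimal solution and value of (P).

### 2.1 Quadratic Models

For a constant $L$ specified below, define the lower and upper models at $z$ by

$$\begin{aligned}\underline f^j_z(y)&\triangleq f^j(z)+\langle\nabla f^j(z),y-z\rangle+\tfrac m2\|y-z\|^2,\\ \overline f^j_z(y)&\triangleq f^j(z)+\langle\nabla f^j(z),y-z\rangle+\tfrac L2\|y-z\|^2.\end{aligned}$$

Assumption 2.1 gives $\underline f^j_z\le f^j$ everywhere. Fix a bounded set $S$ and a point $x_0\in S$. Let $c_0$ and $\tau_0$ be the minimizer and minimum value of $\underline f^1_{x_0}$. We call $(c,\tau)$ a *certificate* if $\tau\ge\tau_0$ and

$$\psi(x)\ge\tau+\tfrac m2\|x-c\|^2\quad\text{for all }x\in\mathbb R^d.$$

Its *center* is $c$ and its *gap* is $\Delta\triangleq\psi^*-\tau$. The pair $(c_0,\tau_0)$ is a certificate, whose gap we denote by $\Delta_0$. Every certificate satisfies

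$$\tfrac m2\|c-x^*\|^2\le\Delta\le\Delta_0\le D\triangleq2K(S)+K(S)^2/(2m).\tag{1}$$

Hence $x^*$ and all centers lie within distance $r_0\triangleq K(S)/m+2\sqrt{2D/m}$ of $S$. Let $X$ be a closed ball containing all points within distance $r_0+1$ of $S$. Take any $L\ge K(X)$ and put $\kappa\triangleq L/m\ge1$. These choices do not depend on $q$.

Let $c$ be a center and let $W\subseteq Q$ be nonempty. The minimizer of $\max_{j\in W}\overline f^j_c$ equals $c-g/L$, where $g$ is a convex combination of gradients at $c$. It is thus within distance 1 of $c$, and so belongs to $X$. For $y,z\in X$,

$$f^j(y)\le\overline f^j_z(y),\qquad\|\nabla f^j(y)-\nabla f^j(z)\|\le L\|y-z\|.\tag{2}$$

The algorithm stores one certificate and changes it only through the next subroutine.

**Subroutine 2.1.** Raise$(W)$

Compute the minimizer $y$ and the minimum value $u$ of $\max_{j\in W}\overline f^j_c$. If $u>\tau$, replace $(c,\tau)$ by $(y,\tau+(u-\tau)/\kappa)$. Return $(y,u)$. □

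**Lemma 2.1.** *Suppose that Raise$(W)$ starts from a certificate $(c,\tau)$ with gap $\Delta$ and returns $(y,u)$.*

*(i) It ends with a certificate whose gap is at most $\Delta$.*

*(ii) We have $u-\tau\le\kappa\Delta$, and $f^j(y)\le u$ for all $j\in W$.*

*(iii) If $u\ge\psi^*-\Delta/2$, then the new gap is at most $(1-\frac1{2\kappa})\Delta$.*

**Proof.** For all $j$ and $x$,

$$(1-\tfrac1\kappa)\tau+\tfrac1\kappa\overline f^j_c(x)=(1-\tfrac1\kappa)\big(\tau+\tfrac m2\|x-c\|^2\big)+\tfrac1\kappa\underline f^j_c(x)\le\psi(x).$$

Since $\max_{j\in W}\overline f^j_c(x)\ge u+\frac L2\|x-y\|^2$, it follows that

$$\psi(x)\ge\tau+(u-\tau)/\kappa+\tfrac m2\|x-y\|^2.$$

This gives (i) and, at $x=x^*$, the first part of (ii). The second part follows from (2). In (iii), $u-\tau\ge\Delta/2$, so $\tau$ increases by at least $\Delta/(2\kappa)$. □

The next result passes from the unknown models at $x^*$ to models that can be computed.

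**Lemma 2.2.** *Let $(c,\tau)$ be a certificate with gap $\Delta$, let $y\in\mathbb R^d$, and put $y'=x^*+(y-x^*)/(2\kappa)$. If $j\in Q$ and $\underline f^j_{x^*}(y)\le\psi^*-\gamma$, then*

$$\overline f^j_c(y')\le\psi^*-\gamma/(2\kappa)+5\kappa\Delta.$$

**Proof.** Let $r=\|c-x^*\|$ and $s=\|y'-x^*\|$. Convexity, (2), and $2rs\le s^2/2+2r^2$ give

$$\begin{aligned}\overline f^j_c(y')&\le f^j(x^*)+\langle\nabla f^j(x^*),y'-x^*\rangle+Lrs+\tfrac L2(r+s)^2\\&\le f^j(x^*)+\langle\nabla f^j(x^*),y'-x^*\rangle+Ls^2+\tfrac52Lr^2\\&=(1-\tfrac1{2\kappa})f^j(x^*)+\tfrac1{2\kappa}\underline f^j_{x^*}(y)+\tfrac52Lr^2.\end{aligned}$$

Now use $f^j(x^*)\le\psi^*$ and (1). □

### 2.2 Sampling

A *list* may have repeated entries, and fractions of a list are counted with multiplicity. Suppose that the entries of a list $\mathcal L$ are represented by points of a Euclidean space. A nonempty list $R$ of entries of $\mathcal L$ is an *$\eta$-approximation* of $\mathcal L$ if, for every half-space, the fractions of $R$ and of $\mathcal L$ in that half-space differ by at most $\eta$.

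We use two representations.

First, for a list of indices, an approximation *at $z$* refers to the points $(f^j(z),\nabla f^j(z))\in\mathbb R^{d+1}$. We call a pair $(y,u)\in\mathbb R^d\times\mathbb R$ a *test*. It is *$\theta$-light for $\underline f_z$ on $R$* if $\underline f^j_z(y)>u$ for at most a fraction $\theta$ of the entries $j$ of $R$. Lightness for $\overline f_z$ is defined in the same way. For a fixed test, either inequality describes a half-space of $\mathbb R^{d+1}$, which yields the following fact.

> **(F)** If $R$ is an $\eta$-approximation of $\mathcal L$ at $z$, then a test that is $\theta$-light for $\underline f_z$ on one of these lists is $(\theta+\eta)$-light on the other. The same holds for $\overline f_z$.

Second, in a list of tests we represent $(y,u)$ by $(y,\|y\|^2,u)\in\mathbb R^{d+2}$. For fixed $j$ and $z$, the condition $\underline f^j_z(y)>u$ then describes a half-space. So does the condition that $y$ lies in a given ball.

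We rely on the following published results.

**Proposition 2.1.** *Fix the dimension and $\eta\in(0,1)$.*

*(i) [6, 9] A convex QP with $n$ linear constraints can be solved deterministically with work $O(n)$. In particular, Raise$(W)$ costs $O(|W|)$.*

*(ii) [9, 18] An $\eta$-approximation of length $O(1)$ of a list of $n$ points can be computed deterministically with work $O(n)$.*

*(iii) (Partition theorem [19].) There is a constant $k$ such that every finite point set $P$ has a partition into at most $k$ parts with the following property. For each hyperplane avoiding $P$, the parts with points on both sides of it contain at most $\eta|P|$ points in total.*

*(iv) (Margulis–Gabber–Galil graphs [20, Section 8].) For each perfect square $M$, there is an 8-regular multigraph on $M$ vertices, constructible with work $O(M)$, whose random-walk operator has norm at most $5\sqrt2/8$ on functions of mean zero.* □

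Part (ii) needs the points as input. The next construction does not, and so it applies at $z=x^*$. It adapts the approach of [16].

**Lemma 2.3.** *Fix $\eta\in(0,1)$. Given a nonempty list $\mathcal L$ of indices, a power of four $N$, and an integer $i\ge0$, one can deterministically construct $N$ lists without evaluating any function, such that the following hold.*

*(i) For every $z\in\mathbb R^d$, all but at most $\eta2^{-i}N$ of the lists are $\eta$-approximations of $\mathcal L$ at $z$.*

*(ii) The work and the total length of the lists are $O(512^i(|\mathcal L|+N))$, with a constant depending only on $d$ and $\eta$.*

**Proof.** See Appendix A. □

We denote this sequence of lists by Sample$(\mathcal L,N,i)$.

## 3 Rate of Convergence and Run-Time Complexity

Assumptions 2.1–2.3 are in force throughout this section. The algorithm keeps a hierarchy of weighted working sets, in which the larger sets are updated less often. Its basic unit, called a block, applies Raise to many small samples from these sets and also produces a test. We will show that most blocks either reduce the gap rapidly or produce a test that is violated by one of at most $d+1$ fixed functions. Reweighting moves these functions into smaller working sets, which limits how often the second case occurs.

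The following parameters depend only on $d$ and $\kappa$. Set

$$\beta=\frac1{20(d+1)},\qquad H=(31\kappa^2)^d,\qquad\eta_1=\frac\beta H,\qquad n_0=2+2\kappa\log(22\kappa^2).$$

Let $\zeta-1$ bound the length of the $\eta_1$-approximations in $\mathbb R^{d+2}$ given by Proposition 2.1(ii), and set

$$\eta=\frac\beta{(8d+16)\zeta}.$$

All calls of Sample use this $\eta$. Let $k_i=4^{a+i}$ for $i\ge0$, where the integer $a$ is so large that

$$4^a\ge8n_0,\qquad\sum_{i\ge0}\frac{1+3\log_2k_i}{k_i}\le\beta.\tag{3}$$

Put $P_i=k_0\cdots k_{i-1}$, with $P_0=1$.

The remaining parameters depend on $q$. Let $h\ge1$ be the least integer with $P_h^2>q$, and put $N_i=k_i\cdots k_h$ for $0\le i\le h$. Let $J\ge1$ be the least power of four with $JN_0\ge q$.

**Algorithm 3.1.** Multilevel Sampling Algorithm

**Data:** Tolerance $t>0$, $x_0\in S$.

**Parameters:** $m$, $L$, and the quantities above.

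**Step 0.** Set $(c,\tau)=(c_0,\tau_0)$.

**Step 1.** Call Level$(0,Q)$.

**Step 2.** Let $(y,u)$ be returned by Raise$(Q)$. If $u-\tau\le t$, output $y$ and stop. Otherwise, go to Step 1. □

One execution of Steps 1 and 2 is a *cycle*.

**Subroutine 3.1.** Level$(i,C)$

**Step 0.** If $i=h$, call Block $N_h$ times and return.

**Step 1.** Set $C'=\emptyset$ and $w_j=1$ for $j\in C$. These variables are local to the call, and $\bar w$ denotes the current mean of the weights. Perform $k_i$ *rounds*, each consisting of Steps 2–5, and return. Level $i$ is *active* if $C\ne\emptyset$. If it is not active, a round consists of Step 3 alone.

**Step 2.** Form the list $\mathcal L_i$ with $\lceil w_j/\bar w\rceil$ copies of each $j\in C$. Compute Sample$(\mathcal L_i,N_{i+1},i)$, and reserve its $b$th list for the $b$th block of this round.

**Step 3.** Call Level$(i+1,C')$. This executes $N_{i+1}$ blocks, each of which produces a test.

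**Step 4.** Use Proposition 2.1(ii) to compute an $\eta_1$-approximation $T_1$ and an $\eta$-approximation $T_2$ of the list of these tests. Let $Z$ consist of the current center and the points $y$ with $(y,u)\in T_1$. For $j\in C$ and $z\in Z$, compute the fraction $\sigma_{jz}$ of tests $(y,u)\in T_2$ with $\underline f^j_z(y)>u$. Set

$$\sigma_j=\min\Big\{1,\sum_{z\in Z}\sigma_{jz}\Big\}.$$

**Step 5.** Replace $w_j$ by $(1+\sigma_j)w_j$ for all $j\in C$. Then add to $C'$ every $j$ with $w_j\ge k_i^3\bar w$. □

**Subroutine 3.2.** Block

**Step 1.** Let $A\subseteq\{0,\dots,h-1\}$ be the set of active levels. For $i\in A$, let $R_i$ be the list that level $i$ reserved for this block. Use Proposition 2.1(ii) to compute an $\eta$-approximation $\Sigma_i$ of $R_i$ at the current center $c$.

**Step 2.** For nonempty $I\subseteq A$ and $\theta\in[0,1)$, let $u(I,\theta)$ be the least $u$ such that some test $(y,u)$ is $\theta$-light for $\overline f_c$ on every $\Sigma_i$, $i\in I$.

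(a) Select a set $I$ that maximizes $u(I,4\eta)$ subject to $1\le|I|\le d+1$.

(b) Produce a test that attains $u(A,4(d+1)\eta)$.

**Step 3.** Apply Raise to the concatenation of the lists $\Sigma_i$, $i\in A$.

**Step 4.** Compute Sample$(R_i,J,0)$ for each $i\in I$. For $n=1,\dots,J$, apply Raise to the concatenation of the $n$th lists of these $|I|$ sequences. □

Step 2 of Block is carried out by enumeration. For each way of deleting at most a fraction $\theta$ of each relevant $\Sigma_i$, we minimize the maximum of the remaining upper models, and we keep the best result. In particular, the point $y$ of the produced test lies in $X$.

### 3.1 Work per Cycle

**Lemma 3.1.** *In every call Level$(i,C)$ we have $|C|\le q/P_i^2$; in particular, $C=\emptyset$ if $i=h$. A cycle costs $O(q)$, with a constant depending only on $d$ and $\kappa$.*

**Proof.** At most $|C|/k_i^3$ indices pass the threshold in one round, so $|C'|\le|C|/k_i^2$. The first claim follows by induction.

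We have $P_i\ge4^{i(i-1)/2}$ and $P_{h-1}^2\le q$. Hence $h=O(1+\sqrt{\log q})$ and $N_0=P_{h-1}k_{h-1}k_h\le2^{O(h)}\sqrt q$. Consequently,

$$2^{O(h)}N_0=O(q).\tag{4}$$

A cycle contains $P_{i+1}$ rounds of level $i<h$. Since $|\mathcal L_i|\le2|C|$, and $Z$ and $T_2$ have bounded size, such a round costs $O(512^i(|C|+N_{i+1}))$ outside its Step 3. As $P_{i+1}N_{i+1}=N_0$, these costs sum to

$$O\Big(\sum_{i<h}512^i\big(qk_i/P_i+N_0\big)\Big)=O(q),$$

by (4) and the convergence of $\sum_i512^ik_i/P_i$. This also bounds the total length of all reserved lists.

The lists $\Sigma_i$ have bounded length, so Steps 2 and 3 of a block cost $2^{O(h)}$. Steps 1 and 4 cost $O(J+\sum_{i\in A}|R_i|)$. Summing over the $N_0$ blocks of the cycle gives $O(q)$, by (4) and $JN_0\le4q+N_0$. □

### 3.2 Effect of Reweighting

For a block $b$, let $\Delta_b$ be the gap at its start and $(y_b,u_b)$ its test. We call the block *exposed* if

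$$u_b<\psi^*-\Delta_b/2.\tag{5}$$

By optimality of $x^*$ and Carathéodory's theorem, there is a set $B\subseteq Q$ with $|B|\le d+1$ such that $f^j(x^*)=\psi^*$ for $j\in B$ and $0\in\operatorname{conv}\{\nabla f^j(x^*)\mid j\in B\}$. We fix $B$ and *charge* each exposed block to one index $j\in B$ with

$$\langle\nabla f^j(x^*),y_b-x^*\rangle\ge0.\tag{6}$$

These notions are used only in the analysis.

**Lemma 3.2.** *Consider a round of Level$(i,C)$ with $C\ne\emptyset$.*

*(i) If a fraction $\phi_j$ of its blocks is charged to $j\in B\cap C$, then $\sigma_j\ge\phi_j-2\beta$.*

*(ii) The round multiplies $\bar w$ by at most $1+\beta$.*

**Proof.** (i) Let $c\in Z$ be the center in Step 4 of the round, and put $r=\|c-x^*\|$. Since the gap never increases, (1) gives $mr^2/2\le\Delta_b$ for every block $b$ of the round. Say that a block charged to $j$ is *detected* if $\underline f^j_z(y_b)>u_b$ for some $z\in Z$.

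Suppose first that $s\triangleq\|y_b-x^*\|\ge5\kappa r$. By (2), (6), and $f^j(x^*)=\psi^*$,

$$\begin{aligned}\underline f^j_c(y_b)&\ge\psi^*-\tfrac L2r^2-Lrs+\tfrac m2(s-r)^2\\&\ge\psi^*+s\big(\tfrac m2s-2Lr\big)-\tfrac L2r^2\ \ge\ \psi^*>u_b.\end{aligned}$$

Thus the block is detected.

For the other blocks charged to $j$, the point $y_b$ lies in the ball of radius $5\kappa r>0$ about $x^*$. By the usual volume argument, this ball can be covered by at most $(1+30\kappa^2)^d\le H$ balls of radius $r/(3\kappa)$. If $y_b$ lies in one of these together with some $z\in Z\subset X$, then (2), (6), and convexity give

$$\underline f^j_z(y_b)\ge f^j(y_b)-\tfrac L2\|y_b-z\|^2\ge\psi^*-\tfrac14mr^2\ge\psi^*-\Delta_b/2>u_b,$$

and again the block is detected. A covering ball that misses $Z$ contains at most a fraction $\eta_1$ of the points $y_b$, by the choice of $T_1$.

Hence the detected blocks form a fraction at least $\phi_j-H\eta_1=\phi_j-\beta$ of the round. Passing to $T_2$ loses at most $\eta$ for each $z\in Z$. Therefore $\sum_z\sigma_{jz}\ge\phi_j-\beta-\zeta\eta\ge\phi_j-2\beta$. Since $\phi_j\le1$, (i) follows.

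(ii) Fix $z\in Z$ and a block $b$ of the round, with initial center $c_b$. Its test is $(4d+4)\eta$-light for $\overline f_{c_b}$ on $\Sigma_i$, and hence $(4d+5)\eta$-light on $R_i$ by (F). Since

$$\underline f^j_z(y_b)\le f^j(y_b)\le\overline f^j_{c_b}(y_b)\quad\text{for all }j,$$

the test is also $(4d+5)\eta$-light for $\underline f_z$ on $R_i$.

Lemma 2.3(i) holds for every $z$, including points chosen after the samples were used. So, for all but a fraction $\eta$ of the blocks, the test is $(4d+6)\eta$-light for $\underline f_z$ on $\mathcal L_i$. It follows that $\underline f^j_z(y_b)>u_b$ for at most a fraction $(4d+7)\eta$ of the pairs consisting of a block $b$ and an entry $j$ of $\mathcal L_i$. By the choice of $T_2$, the mean of $\sigma_{jz}$ over $\mathcal L_i$ is at most $(4d+8)\eta$. Summing over $z$, we obtain

$$\frac{\sum_jw_j\sigma_j}{\sum_jw_j}\le\frac1{|C|}\sum_{j\in C}\Big\lceil\frac{w_j}{\bar w}\Big\rceil\sigma_j\le\frac{|\mathcal L_i|}{|C|}\,\zeta(4d+8)\eta\le\beta.\qquad\square$$

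**Proposition 3.1.** *At most $N_0/4$ blocks of a cycle are exposed.*

**Proof.** Fix $j\in B$ and define

$$\rho_i=4\beta+\sum_{l=i}^{h-1}\frac{1+3\log_2k_l}{k_l}.$$

We show by downward induction on $i$ that at most $\rho_iN_i$ blocks are charged to $j$ during any call Level$(i,C)$ with $j\in C$. For $i=h$ there is no such call, by Lemma 3.1.

Let $i<h$. Let $p$ be the round in which $j$ enters $C'$, with $p=k_i$ if it never does. After $p-1$ rounds we have $w_j<k_i^3\bar w$. At that time, Lemma 3.2(ii) gives $\bar w\le2^{2\beta(p-1)}$. Also $1+\sigma\ge2^\sigma$ on $[0,1]$. Thus the scores $\sigma_j$ of the first $p-1$ rounds sum to at most $3\log_2k_i+2\beta(p-1)$. By Lemma 3.2(i), the fractions $\phi_j$ of these rounds sum to at most $3\log_2k_i+4\beta(p-1)$.

Round $p$ has $\phi_j\le1$. In each later round $j\in C'$, so $\phi_j\le\rho_{i+1}$ by the induction hypothesis. Since $\rho_{i+1}\ge4\beta$, the number of blocks charged to $j$ is at most

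$$(1+3\log_2k_i+k_i\rho_{i+1})N_{i+1}=\rho_iN_i.$$

This completes the induction. By (3), $\rho_0\le5\beta$. The number of exposed blocks is therefore at most $5\beta(d+1)N_0=N_0/4$. □

### 3.3 Rate of Convergence

We call a block *faithful* if $R_i$ is an $\eta$-approximation of $\mathcal L_i$ at $x^*$ for every $i\in A$. We call it *productive* if its final gap is at most $(1-\frac1{2\kappa})^{J/2}$ times its initial gap.

**Lemma 3.3.** *In each call of level $h$, at most $2^hn_0$ blocks are faithful but neither exposed nor productive.*

**Proof.** The set $A$ and the lists $\mathcal L_i$ do not change during the call. For nonempty $I\subseteq A$, let $\psi^*-\gamma_I$ be the least $u$ such that some test $(y,u)$ is $2\eta$-light for $\underline f_{x^*}$ on every $\mathcal L_i$, $i\in I$. This value is attained, because it is the least of the minima of finitely many strongly convex functions.

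Consider a block $b$ that is faithful but neither exposed nor productive. Let $c$ be its initial center and $I$ its selected set. We establish three facts.

*(a) The initial gap satisfies $\Delta_b\ge\gamma_I/(11\kappa^2)$.*

Put $\hat u=u(I,4\eta)$. For $i\in A$, let $Y_i$ be the convex hull of the points $y$ for which $(y,\hat u)$ is $4\eta$-light for $\overline f_c$ on $\Sigma_i$. By the maximality of $I$, any $d+1$ or fewer of the sets $Y_i$ intersect. Helly's theorem gives a point $\hat y$ in all of them.

For each $i$, the point $\hat y$ is a convex combination of at most $d+1$ of the points that generate $Y_i$. A convex function that exceeds $\hat u$ at $\hat y$ exceeds it at one of these points. Hence $(\hat y,\hat u)$ is $4(d+1)\eta$-light for $\overline f_c$ on every $\Sigma_i$, which shows that $u_b\le\hat u$.

Now take a test $(y,\psi^*-\gamma_I)$ as in the definition of $\gamma_I$. For $i\in I$, it is $3\eta$-light for $\underline f_{x^*}$ on $R_i$, by faithfulness and (F). By Lemma 2.2, the test $(y',\psi^*-\gamma_I/(2\kappa)+5\kappa\Delta_b)$ is $3\eta$-light for $\overline f_c$ on $R_i$, and hence $4\eta$-light on $\Sigma_i$. As the block is not exposed,

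$$\psi^*-\Delta_b/2\le u_b\le\hat u\le\psi^*-\gamma_I/(2\kappa)+5\kappa\Delta_b.$$

This gives (a).

*(b) The final gap is less than $2\gamma_I$.*

By Lemma 2.3, there are at least $(1-(d+1)\eta)J\ge J/2$ values of $n$ in Step 4 for which each of the $|I|$ lists is an $\eta$-approximation of its $R_i$ at $x^*$. Let Raise return $(y,u)$ for such an $n$. By Lemma 2.1(ii), $\underline f^j_{x^*}(y)\le f^j(y)\le u$ for all entries of these lists. Two applications of (F) show that $(y,u)$ is $2\eta$-light for $\underline f_{x^*}$ on every $\mathcal L_i$, $i\in I$. Thus $u\ge\psi^*-\gamma_I$.

If the final gap were at least $2\gamma_I$, the same would hold throughout the block. Lemma 2.1(iii) would then apply at least $J/2$ times, and the block would be productive. This proves (b), and in particular $\gamma_I>0$.

*(c) The block multiplies the gap by at most $1-\frac1{2\kappa}$.*

Step 3 returns the value $u(A,0)\ge u_b\ge\psi^*-\Delta_b/2$, so Lemma 2.1(iii) applies.

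Suppose that $n\ge2$ blocks of the kind considered select the same set $I$. Apply (b) to the first, (c) to the next $n-2$, and (a) to the last. This yields

$$\gamma_I/(11\kappa^2)\le2\gamma_I\,e^{-(n-2)/(2\kappa)},$$

so $n\le n_0$. There are at most $2^h$ possible sets $I$. □

**Proposition 3.2.** *Every cycle multiplies the gap by at most $e^{-q/(8\kappa)}$.*

**Proof.** By Lemma 2.3, at most $\sum_i\eta2^{-i}N_0\le N_0/8$ blocks of the cycle are not faithful. By Proposition 3.1, at most $N_0/4$ are exposed. The cycle has $P_h$ calls of level $h$, so Lemma 3.3 and (3) leave at most $P_h2^hn_0\le P_hk_h/8=N_0/8$ further blocks that are not productive.

Thus at least $N_0/2$ blocks are productive. Since the gap never increases, the cycle multiplies it by at most

$$\big(1-\tfrac1{2\kappa}\big)^{JN_0/4}\le e^{-q/(8\kappa)}.\qquad\square$$

### 3.4 Complexity

We can now state the main result. We write $\log^+s=\log\max\{1,s\}$.

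**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold. Let $S\subset\mathbb R^d$ be bounded, and choose $L$ as in Section 2.1. For all $q\in\mathbb N$, $x_0\in S$, and $t>0$, Algorithm 3.1 stops with a point $y$ satisfying $\psi(y)-\psi^*\le t$. Its total work is at most*

$$\Gamma\Big(q+\log^+\frac{\kappa\Delta_0}t\Big),\tag{7}$$

*where $\Gamma$ depends only on $d$ and $\kappa$. In particular, there is a constant $\Gamma'$ such that the work is at most*

$$\Gamma'\Big(q+\log\frac1t\Big)\tag{8}$$

*for all $q\in\mathbb N$, $x_0\in S$, and $t\in(0,1]$.*

**Proof.** Consider Step 2 of the $n$th cycle. Lemma 2.1 and the proof of Proposition 3.2 give

$$\psi(y)-\psi^*\le u-\tau\le\kappa\Delta_0e^{-nq/(8\kappa)}.$$

Hence the output has the required accuracy, and the algorithm stops after at most $1+(8\kappa/q)\log^+(\kappa\Delta_0/t)$ cycles. Each cycle costs $O(q)$ by Lemma 3.1, which gives (7). The bound $\Delta_0\le D$ in (1) gives (8). □

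The smoothing algorithm in [1] does not need $m$ or $L$, and its work is counted until an iterate first has error at most $t$. With that convention, we can also dispense with these constants.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, there is a deterministic algorithm that uses neither $m$ nor $K(\cdot)$ and whose best point has error at most $t$ after work $O(q+\log(1/t))$, for every $t\in(0,1]$.*

**Proof.** Enumerate the pairs $(a_1,a_2)\in\mathbb N^2$. For the $n$th pair, run a copy of Algorithm 3.1 with $m=1/a_1$ and $L=a_2$, and give it a share $2^{-n}$ of the operations. In place of the stopping test, each copy evaluates $\psi(y)$ at cost $O(q)$, and the best point found by any copy is retained. Some copy has valid parameters. Its position in the enumeration is independent of $q$, $t$, and $x_0\in S$, so it is slowed only by a constant factor. □

## 4 Optimality of the Complexity Bound

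We show that (8) cannot be improved, even if arithmetic is free and randomization is allowed. The proof combines two standard arguments: hiding one function among many, and hiding a minimizer in nested intervals.

Let $\mathcal F$ be the class of twice continuously differentiable functions on $\mathbb R^d$ with Hessian eigenvalues in $[1,3]$, $|f(0)|\le1$, and $\|\nabla f(0)\|\le2$. Assumptions 2.1 and 2.2 hold uniformly on $\mathcal F$.

**Theorem 4.1.** *There is an absolute constant $\Gamma_0>0$ with the following property. Let $d\ge1$, $q\ge2$, and $t\in(0,1/8]$. Suppose that an algorithm uses at most $n$ evaluations and, for all $f^1,\dots,f^q\in\mathcal F$, returns a point of error at most $t$ with probability at least $2/3$. Then $n\ge\Gamma_0(q+\log(1/t))$.*

**Proof.** Choose an index $j$ and a sign $\epsilon$ uniformly at random. Let $f^j(x)=\|x-\epsilon e_1\|^2$, where $e_1$ is the first unit vector, and let all other functions equal $\|x\|^2$. A point of error at most $t$ lies within $\sqrt t<1/2$ of $x^*=\epsilon e_1/2$, and so determines $\epsilon$. The algorithm evaluates $f^j$ with probability at most $n/q$, and otherwise learns nothing about $\epsilon$. Thus $2/3\le1/2+n/(2q)$, that is, $n\ge q/3$.

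For the second term, fix $\delta\in(0,1/4]$ and a twice continuously differentiable $\varphi$ such that $\varphi(s)=-2\delta s$ for $|s|\le1/2$, $\varphi(s)=0$ for $|s|\ge1$, and $|\varphi''|\le1$. Such a function exists when $\delta$ is small enough. Given independent random signs $\epsilon_1,\dots,\epsilon_\nu$, put

$$z_k=\sum_{l=1}^k\epsilon_l\delta^l,\qquad E_k=(z_k-\delta^k,z_k+\delta^k),$$

$$F(s)=s^2+\sum_{k=1}^\nu\epsilon_k\delta^{2k-2}\varphi\Big(\frac{s-z_{k-1}}{\delta^{k-1}}\Big).$$

The interval $E_k$ lies in the middle half of $E_{k-1}$. Hence the $k$th summand vanishes outside $E_{k-1}$ and is affine on $E_k$. At each point, at most one summand has a nonzero second derivative, so $1\le F''\le3$. Moreover, $F'(z_\nu)=0$, $F(0)=0$, and $|F'(0)|=2\delta$. Let all $q$ functions equal $F(x_1)+x_2^2+\dots+x_d^2$, which belongs to $\mathcal F$.

If $s\notin E_k$, then $F(s)$ and $F'(s)$ are determined by $\epsilon_1,\dots,\epsilon_k$. At an evaluation with first coordinate $s$, we reveal further signs in order until $s\notin E_k$ for the last revealed index $k$, or until all signs are known. The two possible intervals $E_k$ inside $E_{k-1}$ are disjoint, so each new sign ends this process with conditional probability at least $1/2$. The expected number of revealed signs is therefore at most $2n$, and $\epsilon_\nu$ is revealed with probability at most $2n/\nu$.

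Changing $\epsilon_\nu$ moves the minimizer by $2\delta^\nu$, while a point of error at most $t$ lies within $\sqrt{2t}$ of the minimizer. If $2t<\delta^{2\nu}$, no output is correct for both values of $\epsilon_\nu$. In that case $2/3\le1/2+n/\nu$, so $n\ge\nu/6$. Taking the largest admissible $\nu$ gives

$$6n+1\ge\frac{\log(1/(2t))}{2\log(1/\delta)}.$$

Together with $n\ge q/3$, this proves the theorem. □

## 5 Conclusions

In fixed dimension, and under the assumptions of Pee and Royset, the run-time complexity of the finite minimax problem is $\Theta(q+\log(1/t))$. A deterministic algorithm attains this bound with all arithmetic counted, and randomization can gain at most a constant factor. The analysis does not give useful constants. We leave open whether a deterministic algorithm can attain the same additive bound with a constant that is polynomial in $d$ and $\kappa$.

## Appendix A. Proof of Lemma 2.3

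**Proof.** Let $M$ be the least power of four with $M\ge\max\{N,4|\mathcal L|/\eta\}$, and take the graph of Proposition 2.1(iv) on $M$ vertices. Label its vertices by running cyclically through $\mathcal L$. Any set of indices then has frequencies among the labels and in $\mathcal L$ that differ by at most $|\mathcal L|/M\le\eta/4$.

Let $k$ be the constant of Proposition 2.1(iii) for dimension $d+1$ and accuracy $\eta/4$. Put $\lambda=5\sqrt2/8$, choose a positive integer $\ell_0$ with $4k\lambda^{2\ell_0}\le\eta^3$, and set $\ell=\ell_0+3i$. Split the vertices into sets $V_1,\dots,V_N$ of equal size. The $b$th list consists of the labels of the endpoints of all walks of length $\ell$ that start in $V_b$. The total length is $M8^\ell$, and the work is of the same order. This proves (ii).

For (i), fix $z$ and assign to each vertex with label $j$ the point $(f^j(z),\nabla f^j(z))$. Half-spaces cut out finitely many sets of vertices, and each such set is cut out by a half-space whose boundary avoids all the points. We may therefore perturb the points to make them distinct while retaining all these sets. Proposition 2.1(iii) now gives a partition $\mathcal G$ of the vertices into at most $k$ parts. Each set cut out by a half-space lies between two unions of parts whose sizes differ by at most $\eta M/4$.

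For $G\in\mathcal G$, let $e_b(G)$ be the fraction of walks from $V_b$ that end in $G$, minus $|G|/M$. This is the mean over $V_b$ of $\mathcal T^\ell(\mathbf 1_G-|G|/M)$, where $\mathcal T$ is the random-walk operator. Jensen's inequality and Proposition 2.1(iv) give

$$\frac1N\sum_{b=1}^Ne_b(G)^2\le\lambda^{2\ell}\frac{|G|}M.$$

Summing over $G$ and using the Cauchy–Schwarz inequality, we obtain

$$\frac1N\sum_{b=1}^N\Big(\sum_{G\in\mathcal G}|e_b(G)|\Big)^2\le k\lambda^{2\ell}.$$

Since $\lambda^6<1/2$, Markov's inequality shows that $\sum_G|e_b(G)|>\eta/2$ for at most a fraction $4k\lambda^{2\ell}/\eta^2\le\eta2^{-i}$ of the indices $b$.

For any other $b$, every union of parts has frequencies among the endpoints and among all vertices that differ by at most $\eta/2$. For a set cut out by a half-space, the difference is therefore at most $3\eta/4$. Adding the labeling error $\eta/4$ shows that the $b$th list is an $\eta$-approximation of $\mathcal L$ at $z$. □
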